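# Exact Value Functions for Robust Nonlinear Least Squares Problems: the Golden Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the uncertainty set of a robust nonlinear least squares problem must be enlarged before its NP-hard inner maximization can be solved exactly. The answer is the golden ratio $\tau=(1+\sqrt5)/2$. Every compact convex uncertainty set has an enlargement by the factor $\tau$ whose value function and worst-case perturbations are given, for all residuals, by a convex program with one additional quadratic constraint. No smaller factor works for all symmetric polytopes, even with unlimited preprocessing, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Below $\tau$, approximating the min-max problem is hard for the second level of the polynomial hierarchy. For a box and an arbitrary noise matrix, we construct an exactly solvable enlargement by the factor $8/5$ in randomized polynomial time. If the noise matrix depends on the decision variable, we show that a box in $\mathbb R^r$ requires a factor $r^{1/2-o(1)}$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

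**Keywords:** min-max optimization; nonlinear least squares problems; uncertainty sets; hidden convexity; complexity.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuous, let $C\in\mathbb R^{m\times r}$, and let $\Omega\subset\mathbb R^r$ be nonempty, compact and convex. We write $\|\cdot\|$ for the Euclidean norm. When the residual $F(x)$ is subject to perturbations $Cy$ with $y\in\Omega$, a robust least squares solution solves

$$\min_x\max_{y\in\Omega}\|F(x)-Cy\|^2. \tag{1.1}$$

The basic example is the box $\Omega=\delta B$, where $B=[-1,1]^r$ and $\delta>0$. The inner problem maximizes a convex function and is NP-hard already in this case.

Chen & Kelley (2024) deal with this difficulty by changing the uncertainty set. They align the box with the right singular vectors of $C$, which makes the columns of the new noise matrix orthogonal. For such a matrix they prove that the inner maximum equals

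$$\|F(x)\|^2+2\delta\|C^\top F(x)\|_1+\delta^2\|C\|_F^2. \tag{1.2}$$

Their error bounds, optimality conditions and algorithm all use the exactness of (1.2). However, the rotated box is only guaranteed to lie in $\sqrt r\,\Omega$, and it need not contain $\Omega$. The circumscribed Euclidean ball also gives an exactly solvable model (El Ghaoui & Lebret, 1997), again at the price $\sqrt r$.

Other work keeps $\Omega$ and approximates the inner problem. Nesterov (1998) proves the bound $\pi/2$ for the semidefinite relaxation on a box. Ben-Tal, Nemirovski & Roos (2002) compare semidefinite bounds with robust problems at a larger noise level. Their factor is constant for a box and grows with the number of constraints for intersections of ellipsoids. Zhou & Chen (2025) study exact and approximate minimax points for binary and box noise. In general, a relaxation supplies no perturbation that attains its bound.

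We ask how close to $\Omega$ an exactly solvable uncertainty set can be. Put $\tau=(1+\sqrt5)/2$. The contributions are as follows.

- For every $\Omega$ and $C$, with the origin suitably centred, we construct a convex set $\widehat\Omega$ with $\Omega\subseteq\widehat\Omega\subseteq\tau\Omega$ whose inner problem is a convex program (Theorem 2.3). The construction needs one preprocessing step, which is NP-hard in general but independent of $F$ and $x$.
- For a box and any $C$, we obtain the factor $8/5$ in randomized polynomial time, preprocessing included (Theorem 3.1).
- We prove that $\tau$ is optimal for symmetric polytopes, both for evaluating the value function and for finding robust solutions (Theorems 4.3 and 4.4).
- We prove that the exponent in $\sqrt r$ is optimal when $C$ may depend on $x$ (Theorem 5.1).

### 1.1 Important concepts

For a nonempty compact set $Y\subset\mathbb R^r$ let

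$$V_Y(z)=\max_{y\in Y}\|z-Cy\|^2,\qquad \varphi_Y(x)=V_Y(F(x)).$$

We put $R=\max_{y\in\Omega}\|Cy\|$. A pair $(x,y)$ is a **global minimax point** for $Y$ if $x$ minimizes $\varphi_Y$ and $y\in Y$ attains $V_Y(F(x))$.

If $0\in\Omega$, a compact set $Y$ with $\Omega\subseteq Y\subseteq\gamma\Omega$ is a **$\gamma$-enlargement** of $\Omega$. It covers every original perturbation and overstates the noise level by at most the factor $\gamma$.

A compact convex set $\mathcal L\subset\mathbb R^r\times\mathbb R$ is an **exact lifting** of $Y$ if its projection to $\mathbb R^r$ is $Y$ and

$$V_Y(z)=\|z\|^2+\max_{(y,s)\in\mathcal L}\,(s-2z^\top Cy)\quad\text{for all }z\in\mathbb R^m. \tag{1.3}$$

Every compact convex set has an exact lifting, namely the convex hull of the graph of $\|Cy\|^2$. We seek liftings with a short description.

Lifting to a paraboloid is classical in computational geometry (Edelsbrunner & Seidel, 1986). Exact optimization over a modified feasible set is the idea behind maximal-in-range algorithms (Nisan & Ronen, 2007).

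The class $\mathrm{P/poly}$ consists of the problems solved by Boolean circuits of polynomial size. No restriction is placed on the work needed to find the circuits, so they model unlimited preprocessing. The class $\Sigma_2^p$ is the second level of the polynomial hierarchy. Deciding whether $\exists a\,\forall b\;\neg\Psi(a,b)$, for a Boolean formula $\Psi$, is complete for it.

### 1.2 Example

Let $r$ be a power of two and let $H$ be a symmetric orthogonal matrix with entries $\pm r^{-1/2}$. Take $\Omega=\delta B$ and $C=\Sigma H$, where $\Sigma$ is diagonal with distinct positive entries. The rotated box is $H\Omega$.

The vertex $v=\delta\sqrt r\,He_1$ of $\Omega$ satisfies $Hv=\delta\sqrt r\,e_1$. Hence $\Omega\subseteq aH\Omega$ requires $a\ge\sqrt r$, and $aH\Omega\subseteq\gamma\Omega$ requires $\gamma\ge a\sqrt r$. No multiple of the rotated box is a $\gamma$-enlargement with $\gamma<r$.

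The rotation also affects solutions. Consider the residuals $z^1=te_1$ and $z^2=tHe_1$ with $t>0$. In the limit $\Sigma\to I$,

$$V_\Omega(z^1)=V_{H\Omega}(z^2)=t^2+2\delta t\sqrt r+r\delta^2,\qquad V_\Omega(z^2)=V_{H\Omega}(z^1)=t^2+2\delta t+r\delta^2 .$$

For $r>1$ the rotated model prefers $z^1$. Yet $V_\Omega(z^1)>V_{\gamma\Omega}(z^2)$ for any $\gamma<\sqrt r$ once $t$ is large.

In § 2 we replace the rotation by a construction whose loss is independent of the dimension. In § 3 we treat boxes in polynomial time. In § 4 we bound the evaluation complexity and prove that the golden ratio is optimal. In § 5 we consider noise matrices that depend on $x$.

## 2. The value function

All our liftings come from one lemma. We take the convex hull of points on or below the graph of $\|Cy\|^2$, and keep the part of the hull on or above the graph.

**Lemma 2.1.** *Let $S\subset\mathbb R^r\times\mathbb R$ be compact, with $s\le\|Cy\|^2$ for all $(y,s)\in S$. If*

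$$\mathcal L=\{(y,s)\in\operatorname{conv}S:\ \|Cy\|^2\le s\}$$

*is nonempty, then it is an exact lifting of its projection $\widehat\Omega$.*

*Proof.* The set $\mathcal L$ is compact and convex. Fix $z$ and put $\ell(y,s)=s-2z^\top Cy$. On $\mathcal L$ we have

$$\|z-Cy\|^2\le\|z\|^2+\ell(y,s),$$

with equality when $s=\|Cy\|^2$. It therefore suffices to find a maximizer of $\ell$ on $\mathcal L$ with $s=\|Cy\|^2$.

Let $(\bar y,\bar s)$ be a maximizer with $\bar s>\|C\bar y\|^2$. The sets $\mathcal L$ and $\operatorname{conv}S$ coincide near this point. It is thus a local, and hence global, maximizer of $\ell$ on $\operatorname{conv}S$. That maximum is also attained at a point of $S$.

On the segment between these two points, $\ell$ is constant and $s-\|Cy\|^2$ passes from a positive to a nonpositive value. A point where it vanishes is the required maximizer. ∎

We use the following data about $\Omega$ and $C$.

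**Assumption 2.1.** Points $y_1,\dots,y_k\in\Omega$, weights $w_j\ge0$ with sum one, and a number $\kappa\ge1$ satisfy

$$\sum_jw_jy_j=0,\qquad R^2\le\kappa\rho^2,\quad\text{where }\ \rho^2=\sum_jw_j\|Cy_j\|^2 .$$

**Lemma 2.2.** *If $\Omega=-\Omega$, Assumption 2.1 holds with $\kappa=1$ and $k=2$. For general $\Omega$ it holds with $\kappa=1$ and $k\le m+1$ after a translation of $\Omega$.*

*Proof.* In the symmetric case take $\pm y_0$, where $y_0\in\Omega$ and $\|Cy_0\|=R$.

In general, let $\bar z$ minimize the convex coercive function $V_\Omega$. By Danskin's theorem, $\bar z$ is a convex combination of points $Cy_j$, where each $y_j\in\Omega$ attains $V_\Omega(\bar z)$. By Carathéodory's theorem, $m+1$ such points suffice. Let $w_j$ be their weights and put $c=\sum_jw_jy_j$, so that $Cc=\bar z$. The set $\Omega-c$ satisfies the assumption with the points $y_j-c$ and $\kappa=1$. ∎

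The translation leaves (1.1) unchanged if $F$ is replaced by $F-Cc$.

**Theorem 2.3.** *Let Assumption 2.1 hold and put $\gamma=(1+\sqrt{1+4\kappa})/2$. Let $\mathcal L$ be the set of pairs $(y,s)$ for which some $\theta\in\mathbb R^k_+$ with $\sum_j\theta_j\le1$ satisfies*

$$y-\gamma\sum_j\theta_jy_j\in\gamma\Big(1-\sum_j\theta_j\Big)\Omega,\qquad \|Cy\|^2\le s=\gamma^2\sum_j\theta_j\|Cy_j\|^2. \tag{2.1}$$

*Then $\mathcal L$ is an exact lifting of a convex $\gamma$-enlargement $\widehat\Omega$ of $\Omega$. If $(y,s)$ solves the convex program in (1.3), then one of the points $y,\gamma y_1,\dots,\gamma y_k$ attains $V_{\widehat\Omega}(z)$.*

*In particular, the choice in Lemma 2.2 gives $\gamma=\tau$ for every $\Omega$ and $C$.*

*Proof.* Let

$$S=(\gamma\Omega\times\{0\})\cup\{(\gamma y_j,\gamma^2\|Cy_j\|^2):1\le j\le k\}.$$

This set satisfies the hypothesis of Lemma 2.1, and (2.1) describes the resulting set $\mathcal L$. It contains the $k$ listed points, so it is an exact lifting of its projection $\widehat\Omega$. Clearly $\widehat\Omega\subseteq\gamma\Omega$.

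Averaging the listed points with the weights $w_j$ gives $(0,\gamma^2\rho^2)\in\operatorname{conv}S$. Since $\gamma(\gamma-1)=\kappa$, for every $y\in\Omega$ we have

$$(y,\kappa\rho^2)=\frac1\gamma(\gamma y,0)+\Big(1-\frac1\gamma\Big)(0,\gamma^2\rho^2)\in\operatorname{conv}S .$$

Also $\|Cy\|^2\le R^2\le\kappa\rho^2$. Therefore

$$\Omega\times\{\kappa\rho^2\}\subseteq\mathcal L, \tag{2.2}$$

and $\Omega\subseteq\widehat\Omega$.

Finally let $(y,s)$ be optimal in (1.3). If $s=\|Cy\|^2$, then $y$ attains $V_{\widehat\Omega}(z)$. Otherwise $(y,s)$ is optimal on $\operatorname{conv}S$, as in the proof of Lemma 2.1. Since $s>0$, some $\theta_j$ is positive. The corresponding point of $S$ is then optimal too, and so $\gamma y_j$ attains $V_{\widehat\Omega}(z)$. ∎

**Remark 2.1.** Let $\Omega=\delta B$ and use two points $\pm y_0$, so that $\rho=\|Cy_0\|$.

(i) The inner problem becomes

$$\varphi_{\widehat\Omega}(x)=\|F(x)\|^2+\max_{y,t,\theta}\ \{\gamma^2\rho^2\theta-2F(x)^\top Cy\}$$

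subject to

$$|t|\le\theta,\qquad \|y-\gamma ty_0\|_\infty\le\gamma\delta(1-\theta),\qquad \|Cy\|^2\le\gamma^2\rho^2\theta .$$

There are only two new variables and one convex quadratic constraint. No rank or orthogonality condition on $C$ is needed.

(ii) The rounding method of Nesterov (1998) finds $y_0$ with $\kappa$ arbitrarily close to $\pi/2$ in randomized polynomial time. This gives $\gamma=1.85$.

We now compare solutions. Define

$$\psi(x)=\|F(x)\|^2+2\max_{y\in\Omega}\big(-F(x)^\top Cy\big).$$

For a box, $\psi(x)=\|F(x)\|^2+2\delta\|C^\top F(x)\|_1$. This is the objective of Chen and Kelley with the original, unrotated matrix.

**Theorem 2.4.** *In the setting of Theorem 2.3,*

$$\varphi_\Omega\le\psi+R^2\le\varphi_{\widehat\Omega}\le\varphi_{\gamma\Omega}. \tag{2.3}$$

*If $\hat x$ minimizes $\psi$ or $\varphi_{\widehat\Omega}$, then $\varphi_\Omega(\hat x)\le\inf_x\varphi_{\gamma\Omega}(x)$. In the second case, $\hat x$ and the perturbation supplied by Theorem 2.3 form a global minimax point for $\widehat\Omega$.*

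*Proof.* The first inequality follows by expanding the square in (1.1). The second follows from (1.3) and (2.2), and the third from $\widehat\Omega\subseteq\gamma\Omega$. The remaining statements follow from (2.3) and the definitions. ∎

For symmetric $\Omega$, minimizers of $\psi$ have this guarantee with $\gamma=\tau$ and no preprocessing, because $\psi$ involves neither $R$ nor the points $y_j$.

## 3. A polynomial-time construction for boxes

For boxes we can avoid the NP-hard preprocessing and still obtain a factor below $\tau$.

**Theorem 3.1.** *There is a randomized algorithm, running in expected polynomial time, that takes a rational matrix $C$ and a rational $\delta>0$ and returns an exact lifting of a convex set $\widehat\Omega$ with*

$$\delta B\subseteq\widehat\Omega\subseteq\tfrac85\,\delta B .$$

*The lifting is described by $O(r)$ variables, $O(r)$ linear constraints and two second-order cone constraints.*

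We combine Lemma 2.1 with two known devices: diagonal perturbation of a quadratic form (Poljak, Rendl & Wolkowicz, 1995) and Gaussian rounding (Nesterov, 1998).

We may assume $\delta=1$ and $C\ne0$. Throughout this section, $\gamma=8/5$, $N=10^6$, $Q=C^\top C$ and $q(y)=y^\top Qy$. We make no attempt to reduce the absolute constant $N$.

### 3.1 Random tangent planes

Consider the dual pair of semidefinite programs

$$\max\{\langle Q,X\rangle:X\succeq0,\ X_{ii}=1\}=\min\{\operatorname{tr}D:D\succeq Q,\ D\text{ diagonal}\}.$$

In polynomial time we find feasible $X$ and $D=\operatorname{diag}(d_i)$ with $\langle D-Q,X\rangle\le\operatorname{tr}D/N$. Scaling $C$ only rescales the last coordinate of a lifting, so we assume $\operatorname{tr}D=1$. Note that $d_i\ge0$.

Draw independent vectors $g^1,\dots,g^N$ from the Gaussian distribution with mean zero and covariance $X$. Define the affine functions

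$$\ell_0=0,\qquad \ell_j(y)=2(g^j)^\top Qy-q(g^j)\quad(1\le j\le N).$$

They satisfy $\ell_j\le q$. Let

$$\mathcal T=\bigcup_{j=0}^N\{(y,\ell_j(y)):y\in\gamma B\}.$$

Let $G$ be the standard normal distribution function and $G_i$ the empirical distribution function of $g^1_i,\dots,g^N_i$. Put $W_i=\int|G_i(t)-G(t)|\,dt$ and

$$\Delta=2\gamma\sum_id_iW_i+\frac{2\gamma}N\sum_j\sqrt{(g^j)^\top(D-Q)g^j}+\Big|\frac1N\sum_j(g^j)^\top Dg^j-1\Big|.$$

The square $[-|t|,|t|]^2$ contains the disc of radius $|t|$. Comparing their Gaussian measures gives

$$1-(2G(t)-1)^2=4G(t)(1-G(t))\le e^{-t^2/2}. \tag{3.1}$$

**Lemma 3.2.** *With probability greater than $1/2$, $\Delta\le0.025$.*

*Proof.* Each $g^j_i$ is standard normal. By (3.1),

$$\mathbb EW_i\le N^{-1/2}\int\sqrt{G(t)(1-G(t))}\,dt\le\sqrt{\pi/N}.$$

Each square root in the second term of $\Delta$ has expectation at most $\langle D-Q,X\rangle^{1/2}\le N^{-1/2}$. The square of a standard normal variable has variance two, so the last term has expectation at most $\sum_id_i\sqrt{2/N}=\sqrt{2/N}$. Hence

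$$\mathbb E\Delta\le(3.2\sqrt\pi+3.2+\sqrt2)/1000<0.011 .$$

Markov's inequality completes the proof. ∎

We round the samples to rational vectors, evaluate $\Delta$ to accuracy $0.001$, and repeat until $\Delta\le0.03$ is certified. The rest of the argument is deterministic.

**Lemma 3.3.** *If $\Delta\le0.03$, then for every $\mu\in B$ there is $(\gamma\mu,s)\in\operatorname{conv}\mathcal T$ with*

$$s\ge2.55\,(1-\mu^\top D\mu)-1.03 .$$

*Proof.* Fix $i$. The monotone coupling gives a standard normal variable $\xi$ and a uniform index $J\in\{1,\dots,N\}$ with $\mathbb E|g^J_i-\xi|=W_i$. Choose $t\in[-\infty,\infty]$ with $2G(t)-1=\mu_i$, and set

$$u^j_i=\mathbb E[\operatorname{sgn}(\xi+t)\mid J=j]\in[-1,1].$$

Then $N^{-1}\sum_ju^j_i=\mu_i$. By (3.1),

$$\frac1N\sum_jg^j_iu^j_i\ge\mathbb E[\xi\operatorname{sgn}(\xi+t)]-W_i=\sqrt{\tfrac2\pi}\,e^{-t^2/2}-W_i\ge\sqrt{\tfrac2\pi}\,(1-\mu_i^2)-W_i. \tag{3.2}$$

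Doing this for each $i$ produces vectors $u^j\in B$ with average $\mu$. Since $0\preceq D-Q\preceq D$ and $(u^j)^\top Du^j\le1$, the Cauchy–Schwarz inequality gives

$$(g^j)^\top Qu^j\ge(g^j)^\top Du^j-\sqrt{(g^j)^\top(D-Q)g^j}.$$

Also $q(g^j)\le(g^j)^\top Dg^j$. Multiplying (3.2) by $d_i$ and summing over $i$, we obtain

$$s:=\frac1N\sum_j\ell_j(\gamma u^j)\ge2\gamma\sqrt{2/\pi}\,(1-\mu^\top D\mu)-1-\Delta .$$

The point $(\gamma\mu,s)$ is an average of points of $\mathcal T$, and $2\gamma\sqrt{2/\pi}>2.55$. ∎

### 3.2 Proof of Theorem 3.1

Define a concave function and a compact convex set by

$$U(y)=\tfrac23-\tfrac{25}{32}\,y^\top(D-Q)y,\qquad \mathcal P=\{(y,s):y\in\gamma B,\ -2\le s\le U(y)\}.$$

Let $\mathcal M=\operatorname{conv}(\mathcal T\cup\mathcal P)$ and $\mathcal L=\{(y,s)\in\mathcal M:q(y)\le s\}$. The projection $\widehat\Omega$ of $\mathcal L$ is convex and lies in $\gamma B$.

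First we show that $B\subseteq\widehat\Omega$. Let $v\in\{-1,1\}^r$. Since $v^\top Dv=1$,

$$\big(\gamma v,\ 2q(v)-\tfrac43\big)=(\gamma v,U(\gamma v))\in\mathcal P .$$

Lemma 3.3 with $\mu=v/4$ gives $(\gamma v/4,s)\in\operatorname{conv}\mathcal T$ with

$$s\ge2.55\cdot\tfrac{15}{16}-1.03>\tfrac43 .$$

The midpoint of these two points has first component $\frac58\gamma v=v$ and second component greater than $q(v)$. Thus $v\in\widehat\Omega$, and $B\subseteq\widehat\Omega$ by convexity.

Next we show that $\mathcal L$ is exact. Part of $\mathcal P$ lies above the graph of $q$, and we claim that this part is redundant. Let $(y,s)\in\mathcal P$ with $s>q(y)$. Then $0<s\le\frac23$ and

$$q(y)<U(y)\le\tfrac23-\tfrac{25}{32}\,y^\top Dy+q(y).$$

For $\mu=y/\gamma$ this gives $\mu^\top D\mu<\frac13$. By Lemma 3.3, $\operatorname{conv}\mathcal T$ contains a point $(y,s')$ with

$$s'\ge2.55\cdot\tfrac23-1.03=0.67>s .$$

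It also contains $(y,0)$, and hence $(y,s)$. This proves the claim. Therefore $\mathcal M=\operatorname{conv}S$ for the compact set

$$S=\mathcal T\cup\{(y,s)\in\mathcal P:s\le q(y)\},$$

and Lemma 2.1 applies.

It remains to describe $\mathcal L$. A pair $(y,s)$ belongs to $\mathcal M$ exactly when

$$y=\tilde y+\sum_{j=0}^Ny^j,\qquad s=\tilde s+\sum_{j=1}^N\big(2(g^j)^\top Qy^j-\lambda_jq(g^j)\big),$$

where $\tilde\lambda,\lambda_0,\dots,\lambda_N$ are nonnegative with sum one and

$$\|y^j\|_\infty\le\gamma\lambda_j,\qquad \|\tilde y\|_\infty\le\gamma\tilde\lambda,\qquad -2\tilde\lambda\le\tilde s\le\tfrac23\tilde\lambda,$$

$$\tfrac{25}{32}\,\tilde y^\top(D-Q)\tilde y\le\tilde\lambda\big(\tfrac23\tilde\lambda-\tilde s\big).$$

The last inequality and $q(y)\le s$ are second-order cone constraints. ∎

## 4. Complexity for minimax problem (1.1)

### 4.1 Evaluation complexity

Let $\mathcal L$ be an exact lifting of a $\gamma$-enlargement $\widehat\Omega$, and let $h(z)$ denote the maximum on the right of (1.3). Then $\varphi_{\widehat\Omega}=\|F\|^2+h\circ F$, where $h$ is convex and Lipschitz with constant $2\gamma R$. For differentiable $F$ put

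$$\phi(x,d)=\|F(x)\|^2+2F(x)^\top F'(x)d+h\big(F(x)+F'(x)d\big).$$

Following Chen & Kelley (2024), we call $(x,y)$ an **$\epsilon$ minimax critical point** if $y\in\widehat\Omega$ attains $\varphi_{\widehat\Omega}(x)$ and

$$\phi(x,0)-\min_{\|d\|\le1}\phi(x,d)\le\epsilon. \tag{4.1}$$

The argument of Cartis, Gould & Toint (2011) for composite functions now applies, with subproblems that are explicit convex programs.

**Proposition 4.1.** *Suppose $\nabla\|F\|^2$ and $F'$ are Lipschitz with constants $L_1>0$ and $L_2$, and let $L=L_1+2\gamma RL_2$. Starting from $x_0$, an $\epsilon$ minimax critical point is found with at most*

$$1+2\varphi_{\widehat\Omega}(x_0)\max\{\epsilon^{-1},L\epsilon^{-2}\}$$

*evaluations of $F$ and $F'$.*

*Proof.* Taylor's theorem gives $\varphi_{\widehat\Omega}(x+d)\le\phi(x,d)+\frac L2\|d\|^2$. If (4.1) fails at $x$, take a minimizer $d$ in (4.1) and put $t=\min\{1,\epsilon/L\}$. Convexity of $\phi(x,\cdot)$ gives

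$$\varphi_{\widehat\Omega}(x+td)\le\varphi_{\widehat\Omega}(x)-t\epsilon+\tfrac L2t^2\le\varphi_{\widehat\Omega}(x)-\tfrac12t\epsilon .$$

Since $\varphi_{\widehat\Omega}\ge0$, the bound follows. Computing $y$ needs no further evaluation of $F$. ∎

### 4.2 Optimality of the golden ratio

We use the PCP theorem in the following form (Arora et al., 1998; Håstad, 2001). There are $\alpha\in(0,1)$ and a polynomial-time map from Boolean formulas to CNF formulas with three distinct literals per clause. Satisfiable formulas are mapped to satisfiable ones. Unsatisfiable formulas are mapped to **$\alpha$-unsatisfiable** ones, in which every assignment violates at least a fraction $\alpha$ of the clauses.

By repeating the clauses cyclically and halving $\alpha$, we can make the number of clauses equal to any prescribed larger number.

The polytope in the next lemma depends only on the size of the formula. The formula itself enters only through the residual. This follows the pattern of hardness with preprocessing (see Feige & Jozeph, 2012). Products of polytopes were used to amplify gaps in norm maximization by Brieden (2002).

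**Lemma 4.2.** *Fix a rational $\gamma\in[1,\tau)$ and let $C=I$. There is $\eta\in(0,1]$ with the following property. In time polynomial in $\nu$ one can construct a rational $T>0$ and a symmetric polytope $\Omega_\nu$, given as a projection of a system of linear inequalities. For each formula $\Phi$ of the above kind with $\nu$ clauses, one can compute in polynomial time a vector $z_\Phi\in\{0,-\gamma/2\}^r$ such that*

$$\Phi\text{ satisfiable}\ \Longrightarrow\ V_{\Omega_\nu}(z_\Phi)\ge(1+\eta)^3T,$$

$$\Phi\ \alpha\text{-unsatisfiable}\ \Longrightarrow\ V_{\gamma\Omega_\nu}(z_\Phi)\le T .$$

*Proof.* We may assume that the variables come from a fixed list of length $3\nu$. Let $\mathcal I$ be the set of pairs $(j,l)$, where $1\le j\le\nu$ and $l$ is one of the $6\nu$ literals. Let $P_1\subset\mathbb R^{\mathcal I}$ be defined by

$$p\ge0,\qquad \sum_lp_{j,l}=1\ \text{ for all }j,\qquad p_{j,l}+p_{j',\neg l}\le1\ \text{ for all }j,j',l .$$

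Define recursively

$$P_{k+1}=\{(p_iu^i)_{i\in\mathcal I}:\ p\in P_1,\ u^i\in P_k\}\subset\mathbb R^{\mathcal I^{k+1}}.$$

Write $e$ for a vector of ones. By induction, every $y\in P_k$ satisfies

$$0\le y\le e,\qquad e^\top y=\nu^k. \tag{4.2}$$

A block vector $(y^i)_{i\in\mathcal I}$ lies in $P_{k+1}$ exactly when each $y^i$ lies in the cone generated by $P_k$ and $(\nu^{-k}e^\top y^i)_{i\in\mathcal I}\in P_1$. Inequalities for this cone are obtained by homogenizing those for $P_k$ with (4.2). Hence, for fixed $k$, $P_k$ is a polytope with a description of polynomial size.

Put $\beta=1-\alpha/2$. Since $\gamma<\tau$, we have $\gamma^2<\gamma+1$. Fix $k$ with

$$\gamma^2(1+\beta^k)<\gamma+1. \tag{4.3}$$

Let $\Omega_\nu=\operatorname{conv}(P_k\cup-P_k)$. Its points are the differences $y^+-y^-$, with $y^\pm$ in the cone generated by $P_k$ and $e^\top(y^++y^-)=\nu^k$.

Given $\Phi$, let $\mathcal J=\{(j,l):l\text{ occurs in clause }j\}$. Let $\chi$ be the indicator vector of $\mathcal J^k\subseteq\mathcal I^k$, and put $z_\Phi=-\frac\gamma2\chi$. The number

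$$Z=\|z_\Phi\|^2=\gamma^2(3\nu)^k/4$$

does not depend on $\Phi$. Set $T=Z+\gamma^2(1+\beta^k)\nu^k$.

Suppose $\Phi$ is satisfiable. Choosing in each clause one literal that is true under a fixed satisfying assignment gives a zero-one point $p\in P_1$ supported in $\mathcal J$. Its $k$th tensor power $y$ lies in $P_k$, and $\chi^\top y=\|y\|^2=\nu^k$. Thus

$$V_{\Omega_\nu}(z_\Phi)\ge Z+(\gamma+1)\nu^k .$$

By (4.3), the ratio of the right side to $T$ exceeds one. It does not depend on $\nu$, so it is at least $(1+\eta)^3$ for a fixed rational $\eta\in(0,1]$.

Suppose $\Phi$ is $\alpha$-unsatisfiable, and let $p\in P_1$. Declare a literal $l$ true whenever $p_{j,l}>1/2$ for some $j$. The constraints of $P_1$ make these choices consistent, and we extend them to an assignment.

If clause $j$ is violated, then $p_{j,l}\le1/2$ for its three literals, and their squares sum to at most $1/2$. For any other clause that sum is at most one. Hence $\sum_{i\in\mathcal J}p_i^2\le\beta\nu$. The recursion now gives

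$$\sum_{i\in\mathcal J^k}y_i^2\le\beta^k\nu^k\qquad(y\in P_k).$$

On the remaining coordinates we use $y_i^2\le y_i$. With (4.2), this yields

$$\chi^\top y+\|y\|^2\le(1+\beta^k)\nu^k\qquad(y\in P_k).$$

The same inequality holds on $-P_k$, because $\chi^\top y\ge0$ on $P_k$. By convexity it holds on $\Omega_\nu$. Therefore

$$V_{\gamma\Omega_\nu}(z_\Phi)=Z+\gamma^2\max_{y\in\Omega_\nu}\big(\chi^\top y+\|y\|^2\big)\le T.\qquad∎$$

**Theorem 4.3.** *Fix a rational $\gamma\in[1,\tau)$, let $\Omega_\nu$ and $\eta$ be as in Lemma 4.2, and let $Y_\nu$ be any $\gamma$-enlargement of $\Omega_\nu$, convex or not. If circuits of polynomial size evaluate $V_{Y_\nu}$ within the factor $1+\eta$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* We have $V_{\Omega_\nu}\le V_{Y_\nu}\le V_{\gamma\Omega_\nu}$. At $z_\Phi$, the circuit returns at least $(1+\eta)^2T$ if $\Phi$ is satisfiable. It returns at most $(1+\eta)T$ if $\Phi$ is $\alpha$-unsatisfiable. Composing it with the PCP reduction decides satisfiability. ∎

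For these polytopes $R^2=\nu^k$, attained at any zero-one point of $P_k$. Such a point is obtained by choosing the same literal for every $j$ and taking the tensor power. So for each rational $\gamma>\tau$, Theorem 2.3 gives an exactly solvable $\gamma$-enlargement of the same polytopes in polynomial time.

### 4.3 Complexity of robust solutions

One might hope to find good solutions without evaluating a value function. The next theorem shows that the threshold is the same.

**Theorem 4.4.** *Fix a rational $\gamma\in[1,\tau)$ and let $\eta$ be as in Lemma 4.2. Given a polynomial map $F$ of degree two, the polytope $\Omega=\Omega_\nu$, the matrix $C=[I,0]^\top$ and $T>0$, it is $\Sigma_2^p$-hard to distinguish the following cases.*

*(i) $\varphi_{\gamma\Omega}(x)\le T$ for some zero-one vector $x$.*

*(ii) $\varphi_\Omega(x)\ge(1+\eta)T$ for all $x\in\mathbb R^n$.*

*Proof.* Consider the statement $\exists a\,\forall b\;\neg\Psi(a,b)$. Apply the PCP reduction to $\Psi(a,\cdot)$. This gives formulas $\Phi_a$, padded to a common number $\nu$ of clauses.

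The map $a\mapsto-\frac2\gamma z_{\Phi_a}$ has zero-one values and is computable in polynomial time. We can therefore construct a NAND circuit for it in polynomial time.

Use one variable $x_i$ for each input and each gate, and let $x_{\rm out}\in\mathbb R^r$ list the output variables. Choose an integer $\Lambda\ge\max\{20\sqrt T,\,2\gamma\sqrt r/\eta\}$. The first $r$ components of $F(x)$ are $-\frac\gamma2x_{\rm out}$. The others are

$$\Lambda(x_i^2-x_i)\ \text{ for each variable},\qquad \Lambda(x_g+x_ix_j-1)\ \text{ for each gate }g\text{ with inputs }i,j .$$

If the statement is true, some $\Phi_a$ is $\alpha$-unsatisfiable. Let $x$ be the evaluation of the circuit at $a$. Then $F(x)=(z_{\Phi_a},0)$, and (i) holds by Lemma 4.2.

If the statement is false, every $\Phi_a$ is satisfiable. Suppose $\varphi_\Omega(x)<(1+\eta)T$. Since $0\in\Omega$, we have $\|F(x)\|\le2\sqrt T$. Each expression multiplied by $\Lambda$ therefore has absolute value at most

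$$\sigma=2\sqrt T/\Lambda\le1/10 .$$

It follows that $\|x-\bar x\|_\infty\le2\sigma$ for a zero-one vector $\bar x$. At $\bar x$, each gate expression is an integer of absolute value at most $7\sigma+4\sigma^2<1$, and so it vanishes. Thus $\bar x$ is the evaluation of the circuit at some $a$.

The function $\sqrt{V_\Omega}$ is Lipschitz with constant one, and the components of $F$ after the first $r$ only increase $\varphi_\Omega$. By Lemma 4.2,

$$\sqrt{\varphi_\Omega(x)}\ge(1+\eta)^{3/2}\sqrt T-\gamma\sigma\sqrt r\ge\big((1+\eta)^{3/2}-\eta\big)\sqrt T\ge\sqrt{(1+\eta)T}.$$

This contradiction proves (ii). ∎

**Remark 4.1.** For $\gamma<\tau$, no polynomial-time algorithm with an NP oracle can always find $x$ with $\varphi_\Omega(x)\le\inf\varphi_{\gamma\Omega}$, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. Indeed, one further oracle call would test whether $\varphi_\Omega(x)>T$.

For $\gamma\ge\tau$, distinguishing (i) from (ii) on these polytopes is in NP. By (2.3), the point in (i) satisfies $\psi(x)+R^2\le T$, while no point does so in case (ii). This inequality is checked by linear programming.

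## 5. Fixed noise matrices vs noise matrices depending on $x$

In the structured model of El Ghaoui & Lebret (1997), the coefficients of $x$ are also uncertain. This leads to

$$\min_x\max_{y\in\Omega}\|F(x)-C(x)y\|^2 .$$

The uncertainty set is fixed before $x$ is chosen, and even a linear map $x\mapsto C(x)$ can range over all matrices. One enlargement must therefore work for every $C$.

For $\Omega=B$, the Euclidean ball of radius $\sqrt r$ is such an enlargement, since its inner problem is a trust-region subproblem. We show that no other set improves the exponent.

**Theorem 5.1.** *For each $\epsilon\in(0,1/2)$ there is $\eta>0$ with the following property. Let $Y_r$, $r\ge1$, be compact sets with*

$$B\subseteq Y_r\subseteq r^{1/2-\epsilon}B .$$

*If circuits of polynomial size evaluate $\max_{y\in Y_r}\|Cy\|$ within the factor $1+\eta$ for all rational input matrices $C$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

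We use two published results. Let $1<p<2$ and $1/p+1/p'=1$.

**(a)** (Pisier, 1983.) Let $\zeta_i$ be independent standard symmetric $p$-stable variables. For a finite-dimensional normed space $E$, let $ST_p(E)$ be the least constant such that

$$\mathbb E\Big\|\sum_i\zeta_iv_i\Big\|_E\le ST_p(E)\Big(\sum_i\|v_i\|_E^p\Big)^{1/p}$$

for all finite families $v_i\in E$. For each $\eta>0$ there is $c(p,\eta)>0$ such that $E$ contains a subspace $(1+\eta)$-isomorphic to $\ell_p^k$ whenever $k<c(p,\eta)\,ST_p(E)^{p'}$.

**(b)** (Bhattiprolu et al., 2023.) Let $m_p=(\mathbb E|\xi|^p)^{1/p}<1$ for a standard normal $\xi$. It is NP-hard to approximate $\|M\|_{2\to p}=\max_{\|u\|=1}\|Mu\|_p$ within any fixed factor smaller than $1/m_p$.

Bhattiprolu, Lee & Naor (2021) earlier connected type constants of normed spaces with the approximability of quadratic maximization.

*Proof of Theorem 5.1.* Take $p'=2+2\epsilon$, and choose $\eta\in(0,1)$ with

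$$\frac{(1+\eta)^2(1+2\eta)}{1-\eta}<\frac1{m_p}. \tag{5.1}$$

Let $E$ be $\mathbb R^r$ with the norm $\|v\|_E=\max_{y\in Y_r}|v^\top y|$. Then

$$\|v\|_1\le\|v\|_E\le r^{1/2-\epsilon}\|v\|_1 .$$

Testing the definition of $ST_p(E)$ on the coordinate vectors gives

$$ST_p(E)^{p'}\ge\Big(\frac{r\,\mathbb E|\zeta_1|}{r^{1/2-\epsilon}\,r^{1/p}}\Big)^{p'}=(\mathbb E|\zeta_1|)^{p'}\,r^{\epsilon+2\epsilon^2}.$$

Given $k$, result (a) therefore provides an $r$ polynomial in $k$ and a matrix $A\in\mathbb R^{r\times k}$ with $\|v\|_p\le\|Av\|_E\le(1+\eta)\|v\|_p$ for all $v$.

The entries of $A$ have absolute value at most two. Rounding them to accuracy $\eta/(kr^2)$ changes $\|Av\|_E$ by at most $\eta\|v\|_p$. Hence there is a rational matrix $A$ of polynomial bit length with

$$(1-\eta)\|v\|_p\le\|Av\|_E\le(1+2\eta)\|v\|_p. \tag{5.2}$$

We build this matrix into the circuit. For an input matrix $M$ with $k$ rows, put $C=(AM)^\top$. Then

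$$\max_{y\in Y_r}\|Cy\|=\max_{\|u\|=1}\|AMu\|_E .$$

By (5.1) and (5.2), the assumed circuits approximate $\|M\|_{2\to p}$ within a fixed factor smaller than $1/m_p$. Result (b) completes the proof. ∎

## 6. Conclusion

For a fixed noise matrix, every compact convex uncertainty set becomes exactly solvable after an enlargement by the golden ratio. Under standard complexity assumptions this constant is optimal, already for symmetric polytopes, both for value functions and for robust solutions. When the noise matrix depends on $x$, the corresponding factor for a box is $r^{1/2-o(1)}$.

We have not determined the best polynomial-time factor for a box with a fixed noise matrix. Theorem 3.1 shows that it is at most $8/5$. Evaluating a $\gamma$-enlargement at $z=0$ approximates $R^2$ within $\gamma^2$, which is NP-hard for $\gamma^2<\pi/2$ (Briët, Regev & Saket, 2017). Unless $\mathrm{NP}=\mathrm{RP}$, the best factor therefore lies between $\sqrt{\pi/2}$ and $8/5$.
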